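\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Os}{O_{*}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:\ }}{\hfill$\Box$\par\medskip}

\title{Xavier and He's Initialization for Deep ReLU Networks\\ without Symmetry of the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every centered weight law with finite moments, the forward and backward variances of a wide ReLU net are determined at all depths. He's variance $2/n$ fails at depth $\sqrt n$ when the skewness $\gamma$ is nonzero, and a unique corrected value $\frac2n\big(1-\frac{4\sqrt2}{3\pi}\frac{\gamma}{\sqrt n}+O(\frac1n)\big)$ stabilizes both passes at every depth.
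\end{abstract}

\section{Introduction}
Take widths $n_0,\ldots,n_L$ with $n_L=1$, a nonzero input $x\in\RR^{n_0}$, and $\sigma(t)=\max(t,0)$. The network is
\begin{align}
f_0=x,\qquad g_l=W_l^Tf_{l-1},\qquad f_l=\sigma(g_l)\ \ (l\in[L-1]),\qquad f_L=g_L .
\end{align}
All weights are independent. The entries of $W_l\in\RR^{n_{l-1}\times n_l}$ are distributed as $\beta_l\xi$, where $\beta_l>0$ and
\begin{align}\label{eq:law}
\E\xi=0,\qquad \E\xi^2=1,\qquad \E|\xi|^q<\infty\ \text{ for all } q\ge1 .
\end{align}
The law of $\xi$ may be asymmetric and may be discrete. Its skewness is $\gamma=\E\xi^3$. The backward derivative $\delta_{k,p}=\partial f_L/\partial g_{k,p}$ is computed by the chain rule with $\sigma'(t)=\one_{t>0}$. Norms are Euclidean, $n=\min_{l\in[L-1]}n_l$, and
\begin{align}
S_k^2=\frac{\norm{x}^2}{2\pi}\prod_{l=1}^{k-1}\frac{n_l}{2}\prod_{l=1}^{k}\beta_l^2,\qquad
D_k^2=\prod_{l=k+1}^{L-1}\frac{n_l}{2}\prod_{l=k+1}^{L}\beta_l^2,\qquad
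T_k=\sum_{l=1}^{k-1}\frac1{n_l}.
\end{align}

The schemes of \cite{GB,He} choose the scales $\beta_l$ with one of two aims:
\begin{enumerate}
\item The forward variance $\var(f_{k,p})$ should not drift with $k$.
\item The backward variance $\var(\delta_{k,p})$ should not drift with $k$.
\end{enumerate}
For ReLU, these lead to $\beta_k^2=2/n_{k-1}$ and $\beta_k^2=2/n_k$ respectively. Nguyen \cite{Ng} justified both rules for Gaussian weights. In particular, that work shows $\var(f_{k,p})=(\pi-1+O(\epsilon))S_k^2$ when the widths are at least of order $k/\epsilon$.

For symmetric laws without atoms, the second moments in both passes were computed in \cite{HR,Ha}. The work closest to ours is that of Hanin and Nica \cite{HN}, who obtain moments and log-normal limits for such laws at depth proportional to width. These arguments flip the signs of the weights, so symmetry is essential to them. Finite-width corrections to the scale have been computed for Gaussian or orthogonal weights, with the aim of preserving fractional moments \cite{GH} or typical growth rates \cite{KSK,Ca}. Without symmetry, Gaussian limits are known at fixed depth \cite{Ha2} and, for networks with Gaussian biases, up to depth of order $(\log n)^{1/3}$ \cite{Ce}.

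We remove Gaussianity, symmetry, the absence of atoms and the restriction on depth. The answer then changes. The coordinates of a ReLU layer are nonnegative, so the third cumulants of the weights add up instead of cancelling. They multiply both variances by about $1+0.6\,\gamma/\sqrt n$ per layer.

\section{Main Results}
Write $\bxi$ for a vector of independent copies of $\xi$, independent of the network and of whatever dimension is needed. Put $\omega(x)=2\,\E\sigma(\inner{x,\bxi})^2/\norm{x}^2$ and $\omega(0)=0$. For $l\ge2$ define
\begin{align}
\lambda_l=1+\frac{a\gamma}{\sqrt{n_l}}+\frac{b\gamma^2}{\sqrt{n_ln_{l-1}}},\qquad a=\frac{4\sqrt2}{3\pi},\qquad b=\frac{8(\pi-2)}{3\pi^2},
\end{align}
and set
\begin{align}
\Lambda_{j,k}=\prod_{j<l<k}\lambda_l,\qquad \cE_{j,k}=n^{-1/2}+\sum_{j<l<k}n_l^{-3/2}.
\end{align}
The constants $N,c,C>0$ and those in $O(\cdot)$ depend only on the law of $\xi$.

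\begin{theorem}\label{thm:main}
Assume \eqref{eq:law} and $n\ge N$. The following hold for every depth $L$, every $n_0$, every $x\ne0$ and all scales $\beta_l$.
\begin{enumerate}
\item For $2\le k\le L-1$,
\begin{align}
\var(f_{k,p})=\omega(x)\big(\pi-e^{-5T_k/4}\big)S_k^2\,\Lambda_{1,k}\,e^{O(\cE_{0,k})}.
\end{align}
\item For $1\le k\le L-1$,
\begin{align}
\var(\delta_{k,p})=\PP(g_{k,p}>0)\,D_k^2\,\Lambda_{k,L}\,e^{O(\cE_{k,L})}.
\end{align}
\item If all hidden widths equal $n$, the errors do not accumulate with depth. There is a number
\begin{align}
\lambda_*=1+\frac{a\gamma}{\sqrt n}+\frac{b\gamma^2}{n}+O(n^{-3/2}),
\end{align}
depending only on $n$ and the law of $\xi$, such that in the same ranges of $k$,
\begin{align}
\var(f_{k,p})&=\omega(x)\big(\pi-e^{-5T_k/4}\big)S_k^2\,\lambda_*^{k}\,\big(1+O(n^{-1/2})\big),\\
\var(\delta_{k,p})&=\PP(g_{k,p}>0)\,D_k^2\,\lambda_*^{L-k}\,\big(1+O(n^{-1/2}\log n)\big).
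\end{align}
In particular, let $\beta_l=\beta$ for $l\geq2$. The forward variance stays bounded away from $0$ and $\infty$ as $k\to\infty$ if and only if $\beta^2=\frac{2}{n\lambda_*}$. The same condition is necessary and sufficient for the backward variance at a fixed layer as $L\to\infty$.
\end{enumerate}
\end{theorem}

With He's choice $\beta^2=2/n$, the theorem gives
\[
\frac{\var(f_{k,p})}{\var(f_{2,p})}=\exp\Big(\frac{a\gamma k}{\sqrt n}+O\Big(\frac kn+\frac1{\sqrt n}\Big)\Big).
\]
For $\gamma\ne0$, that rule is therefore asymptotically correct exactly when $k=o(\sqrt n)$. For unequal widths, the corrected rules are $\beta_k^2=2/(n_{k-1}\lambda_{k-1})$ and $\beta_k^2=2/(n_k\lambda_k)$.

For symmetric laws, $\omega(x)=\lambda_l=\lambda_*=1$. The constant $\pi-1$ of \cite{Ng} is then the limit of $\pi-e^{-5T_k/4}$ as $T_k\to0$. For Gaussian weights, the exact product formulas of \cite{Ng,GH} remain more precise than our error terms.

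We now prove Theorem \ref{thm:main}. By homogeneity, we assume from here on that
\[
\norm{x}=1,\qquad \beta_l^2=2/n_l\ \ (l<L),\qquad \beta_L=1 .
\]
Then $S_k^2=1/(\pi n_k)$ and $D_k=1$. Let $\phi$ be the standard normal density, $\phi_0=\phi(0)$, and let $H_j$ be the monic Hermite polynomials for $\phi$. Besides the Rosenthal and Berry--Esseen inequalities, we use two published results.
\begin{itemize}
\item \emph{Smoothing inequality} \cite[Ch.~V]{Pe}. Let $\mu$ be a finite positive measure on $\RR$, and let $\psi$ be a bounded continuous integrable function with the same total mass. For $t_*>0$, their distribution functions differ by at most
$C\int_{-t_*}^{t_*}|\hat\mu(t)-\hat\psi(t)|\,\frac{dt}{|t|}+C\sup|\psi|/t_*$.
\item \emph{Rio's inequality} \cite{Ri,Bo}. For a unit vector $u$, the quadratic Wasserstein distance between $\inner{u,\bxi}$ and $\mathcal N(0,1)$ is at most $C(\sum_iu_i^4)^{1/2}$.
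\end{itemize}

To treat both passes together, we propagate a tangent vector $v_0$ along with the input. Let $\Sigma_l=\mathrm{diag}(\sigma'(g_l))$ and
\begin{align}\label{eq:tangent}
v_l=\Sigma_lW_l^Tv_{l-1},\qquad u_l=f_l/\norm{f_l},\qquad w_l=v_l-\inner{u_l,v_l}u_l .
\end{align}
If $f_l=0$, then $v_l=0$ and we set $u_l=0$. Since $\Sigma_lW_l^Tf_{l-1}=f_l$, the choice $v_0=f_0$ gives $v_l=f_l$. For the same reason, replacing $v_l$ by $w_l$ at one layer leaves all later $w$'s unchanged.

Let $\cF_l$ be generated by $W_1,\ldots,W_l$, and let $\E_l$ be the corresponding conditional expectation. At layer $l$, write $u=u_l$ and $Z=\inner{u,\bxi}$. For $y\in\RR^{n_l}$, write $Y=\inner{y,\bxi}$ and, with sums over coordinates,
\[
s_j=\sum_iu_i^j,\qquad \rho(y)=\sum_iu_iy_i,\qquad \alpha(y)=\sum_iu_i^2y_i,\qquad \eta(y)=\sum_iu_iy_i^2 .
\]
For $y=v_l$, define the moments
\[
m_j=\E_l\,\sigma(Z)^j,\qquad r_j=\E_l[Y\sigma(Z)^j],\qquad q_j=\E_l[Y^2Z^j\one_{Z>0}].
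\]
The $d=n_{l+1}$ columns of $W_{l+1}/\beta_{l+1}$ give conditionally independent copies $(Z_i,Y_i)$ of $(Z,Y)$. A hat on a moment denotes the corresponding empirical mean. The coordinates of $u_{l+1}$ are $\sigma(Z_i)/\sqrt{d\hat m_2}$, and those of $v_{l+1}$ are $\sqrt{2/d}\,Y_i\one_{Z_i>0}$. Hence $\norm{f_{l+1}}^2=2\hat m_2\norm{f_l}^2$, and the statistics of $(u_{l+1},v_{l+1})$ are
\begin{align}\label{eq:next}
\norm{v_{l+1}}^2=2\hat q_0,\quad
\rho=\frac{\sqrt2\,\hat r_1}{\hat m_2^{1/2}},\quad
s_3=\frac{\hat m_3}{\sqrt d\,\hat m_2^{3/2}},\quad
\alpha=\frac{\sqrt2\,\hat r_2}{\sqrt d\,\hat m_2},\quad
\eta=\frac{2\hat q_1}{\sqrt d\,\hat m_2^{1/2}} .
\end{align}
Rosenthal's inequality gives $\E_l|Y|^q\le C_q\norm{y}^q$. If $f_l\neq0$, then $1=\E_lZ^2\le(\E_l|Z|)^{2/3}(\E_lZ^4)^{1/3}$ and $m_1=\E_l|Z|/2$. Therefore
\begin{align}\label{eq:lower}
m_1\ge c,\qquad m_2\ge c,\qquad \PP(Z>0\mid\cF_l)\ge c,\qquad c\le\omega(u_l)\le2 .
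\end{align}

The first two lemmas concern a \emph{short network}. It has at most five hidden layers, smallest hidden width $n$, an arbitrary unit input, and an arbitrary deterministic $v_0$ with $\norm{v_0}\le1$. Later we apply them to consecutive layers of a deep network.

For a short network, write $X=\Os(n^{-t})$ if $\norm{X}_{L^q}\le C_qn^{-t}$ for every finite $q$. This notation respects sums, products and conditional expectations. Call an event \emph{rare} if its probability is at most $C_An^{-A}$ for every $A$. A variable that is $\Os(n^C)$ contributes $\Os(n^{-A})$ on a rare event, so we may discard rare events when estimating it.

By Rosenthal's inequality, $\norm{f_l}$ and $\norm{v_l}$ are $\Os(1)$, and each empirical moment is within $\Os(n^{-1/2})$ of its conditional mean. Let $\Omega_l\in\cF_l$ be the event that $\hat m_2\ge c$ and $\hat m_8\le C$ in each of the first $l$ steps. By \eqref{eq:lower}, its complement is rare for suitable $c,C$. All divisions by $\hat m_2$ or $\norm{f_l}$ in the two lemmas take place on these events. For $l\ge1$, we have on $\Omega_l$
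\[
c\le\norm{f_l}\le C,\qquad s_j\le Cn^{1-j/2}\ \ (2\le j\le8),\qquad 0\le u_i\le Cn^{-3/8}.
\]
Put $M(y)=\sum_iy_i^2(1+n^{3/2}u_i^3)$. On $\Omega_l$, for $0\le j\le3$,
\begin{align}\label{eq:sums}
\sum_iy_i^2u_i^j\le M(y)n^{-j/2},\qquad \sum_i|y_i|u_i^{j+1}\le\norm{y}s_{2j+2}^{1/2}\le C\norm{y}n^{-j/2}.
\end{align}
Call an $\cF_l$-measurable $y$ \emph{admissible} if $M(y)=\Os(1)$. We have $M(u_l)\le C$ on $\Omega_l$, and $M(v_{l+1})=2\hat q_0+2(n/d)^{3/2}\hat q_3\hat m_2^{-3/2}$. So for $l\ge1$, every linear combination of $u_l$ and $v_l$ with $\cF_l$-measurable $\Os(1)$ coefficients is admissible.

The first lemma is an Edgeworth expansion that needs no smoothness of the law. It is known that generic coefficients, or a weakened Cram\'er condition, can replace smoothness \cite{KS,AP}. Here the network produces suitable coefficients itself, and each of three layers gains a factor $n^{-1/2}$.

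\begin{lemma}\label{lem:edge}
In a short network, let $l\ge1$ and $j=\min(l,3)$. Outside a rare event in $\cF_l$, for all $y\in\RR^{n_l}$ and $z\in\RR$,
\begin{align}\label{eq:edge}
\Big|\E_l[Y^2\one_{Z>z}]-\int_z^\infty(P_0+P_1+P_2)\phi\Big|\le CM(y)n^{-j/2}.
\end{align}
Here, with $\rho,\alpha,\eta$ evaluated at $y$,
\[
P_0=\norm{y}^2+\rho^2H_2,\qquad
P_1=\gamma\Big[\eta H_1+\Big(\rho\alpha+\frac{s_3\norm{y}^2}{6}\Big)H_3+\frac{s_3\rho^2}{6}H_5\Big],
\]
and $P_2$ is a linear combination of $H_2,H_4,H_6,H_8$. The coefficients of $P_i$ are $O(M(y)n^{-i/2})$.
\end{lemma}
\begin{proof}
We work on $\Omega_l$ and use induction on $l$. Let $\chi(t)=\E e^{\ii t\xi}$, $\kappa=\E\xi^4-3$ and $\tau=\ii t$.

\emph{Low frequencies.} Near $0$, define
\begin{align*}
K_1(t)&=-\ii(\log\chi)'(t)=\tau+\tfrac\gamma2\tau^2+\tfrac\kappa6\tau^3+O(t^4),\\
K_2(t)&=-(\log\chi)''(t)=1+\gamma\tau+\tfrac\kappa2\tau^2+O(|t|^3).
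\end{align*}
For $|t|\le n^{1/8}$, every $tu_i$ is small. Independence gives
\begin{align*}
\E_l[Y^2e^{\ii tZ}]&=\Big[\Big(\sum_iy_iK_1(tu_i)\Big)^2+\sum_iy_i^2K_2(tu_i)\Big]\prod_i\chi(tu_i),\\
\prod_i\chi(tu_i)&=e^{-t^2/2}\exp\Big(\tfrac\gamma6s_3\tau^3+\tfrac\kappa{24}s_4\tau^4+O(|t|^5n^{-3/2})\Big).
\end{align*}
The argument of the last exponential is bounded. Expand it, multiply out using \eqref{eq:sums}, and recall that $\tau^ke^{-t^2/2}$ is the Fourier transform of $H_k\phi$. The terms of order $1$ and $n^{-1/2}$ give $P_0$ and $P_1$. The terms of order $n^{-1}$ contain only $\tau^2,\tau^4,\tau^6,\tau^8$, and they define $P_2$. The remainder is at most $CM(y)n^{-3/2}|t|e^{-t^2/4}$.

Apply the smoothing inequality with $t_*=c_ln^{j/2}$, where $c_l$ is a small constant. The transform of $(P_0+P_1+P_2)\phi$ is negligible for $|t|\ge n^{1/8}$. So it remains to prove that, outside a rare event,
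\begin{align}\label{eq:high}
\int_{n^{1/8}}^{t_*}\big|\E_l[Y^2e^{\ii tZ}]\big|\,\frac{dt}{t}\le C\norm{y}^2n^{-2}\qquad\text{for all }y .
\end{align}

\emph{The previous layer.} Let $Z'=\inner{u_{l-1},\bxi}$ and $\Theta(\nu)=\E_{l-1}[1-\cos(\nu\sigma(Z'))]$. We claim that, outside a rare event in $\cF_{l-1}$,
\begin{align}\label{eq:theta}
\Theta(\nu)\ge c\min(\nu^2,1)\qquad\text{for }|\nu|\le cn^{(j-1)/2}.
\end{align}
For $|\nu|$ below a small constant $\nu_0$, this follows from \eqref{eq:lower} and $1-\cos t\ge t^2/2-t^4/24$. That settles the claim for $l=1$.

For $l\ge2$ and $|\nu|\ge\nu_0$, use \eqref{eq:edge} at layer $l-1$ with $y=u_{l-1}$. Then $P_0(z)=z^2$, so the approximating density is at least $c$ on $[1,2]$. The function $(1-\cos\nu z)\one_{1<z\le2}$ has total variation at most $4+|\nu|$. Integration by parts gives
\[
4\Theta(\nu)\ge\E_{l-1}\big[Z'^2(1-\cos\nu Z')\one_{1<Z'\le2}\big]
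\ge c\Big(1-\Big|\frac{\sin(\nu/2)}{\nu/2}\Big|\Big)-C(4+|\nu|)n^{-(j-1)/2},
\]
which proves \eqref{eq:theta}.

If $\xi'$ is an independent copy of $\xi$, then $1-|\chi(t)|\ge\frac12\E[1-\cos(t(\xi-\xi'))]$. Also, $|\xi-\xi'|$ lies in some compact subset of $(0,\infty)$ with positive probability. So \eqref{eq:theta} gives a constant $c'>0$ such that
\begin{align}\label{eq:chi}
\E_{l-1}|\chi(\nu\sigma(Z'))|\le e^{-c'\min(\nu^2,1)}\qquad\text{for }|\nu|\le c'n^{(j-1)/2}.
\end{align}

\emph{High frequencies.} Split $[n_l]$ into three blocks, each of size at least $\lfloor n_l/3\rfloor$, and split the sum $Y$ accordingly. Each of the nine products in $Y^2$ is independent of at least one block of $\bxi$. Thus
\[
\big|\E_l[Y^2e^{\ii tZ}]\big|\le9\norm{y}^2\sum_{\text{blocks }I}\ \prod_{i\in I}|\chi(tu_i)| .
\]
Here $u_i=\sigma(Z_i')/\sqrt{n_l\hat m_2}$, where the $Z_i'$ are conditionally independent copies of $Z'$ and $c\le\hat m_2\le C$. Substitute $\nu=t/\sqrt{n_l\hat m_2}$, which preserves $dt/t$. If $c_l$ is small enough, the left side of \eqref{eq:high} is at most $9\norm{y}^2$ times
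\[
\sum_I\int_{cn^{1/8}n_l^{-1/2}}^{c'n^{(j-1)/2}}\ \prod_{i\in I}|\chi(\nu\sigma(Z_i'))|\,\frac{d\nu}{\nu}.
\]
This variable does not involve $y$. By \eqref{eq:chi}, its conditional mean given $\cF_{l-1}$ is at most
\[
3\int_{cn^{1/8}}^\infty e^{-ct^2}\,\frac{dt}{t}+Ce^{-cn}\log n\le Ce^{-cn^{1/4}} .
\]
Markov's inequality now gives \eqref{eq:high}.
\end{proof}

The second lemma shows that the signal and every tangent vector grow at the same rate, while the part of the tangent vector orthogonal to the signal grows more slowly. A related contraction of angles, for Gaussian weights, is studied in \cite{JN}.

\begin{lemma}\label{lem:step}
In a short network, the following hold uniformly in $s\in[1,2]$.
\begin{enumerate}
\item For $l\ge1$ and admissible $y$, we have $2\E_l[Y^2\one_{Z>0}]=\norm{y}^2+\Os(n^{-1/2})$. In particular,
\[
\E\norm{v_2}^2=\E\norm{v_1}^2+O(n^{-1/2}),\qquad \E\norm{f_2}^s=\E\norm{f_1}^s+O(n^{-1/2}).
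\]
\item At the fifth layer,
\begin{align}
\E\norm{v_5}^2&=\lambda_4\,\E\norm{v_4}^2+O(n^{-3/2}),\label{eq:v}\\
\E\norm{w_5}^2&=(\lambda_4-2/n_5)\,\E\norm{w_4}^2+O(n^{-3/2}),\label{eq:w}\\
\E\norm{f_5}^s&=\lambda_4^{s/2}e^{5s(s-2)/(8n_5)}\,\E\norm{f_4}^s+O(n^{-3/2}).\label{eq:f}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item For $k\ge1$, we have $\int_0^\infty H_k\phi=H_{k-1}(0)\phi_0$. This vanishes for even $k$, and equals $\phi_0,-\phi_0,3\phi_0$ for $k=1,3,5$. So $P_2$ drops out of \eqref{eq:edge} at $z=0$, and
\begin{align}\label{eq:gain}
2\E_l[Y^2\one_{Z>0}]=\norm{y}^2+2\gamma\phi_0\Gamma(y)+\Os(n^{-\min(l,3)/2}),
\end{align}
where
\[
\Gamma(y)=\eta-\rho\alpha+\tfrac12s_3\rho^2-\tfrac16s_3\norm{y}^2 .
\]
By \eqref{eq:sums}, $\Gamma(y)=\Os(n^{-1/2})$. The two consequences follow by taking $y=v_1$ and $y=u_1$. The latter choice gives $2\hat m_2=1+\Os(n^{-1/2})$.

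\item For $j=1,2$, integrate \eqref{eq:edge} against $jz^{j-1}dz$ over $[0,n^{1/4}]$. Beyond that point, use $\E_l[Y^2\one_{Z>z}]\le C_A\norm{y}^2z^{-A}$. Together with \eqref{eq:gain}, this shows that for admissible $y$ and $j\in\{0,1,2\}$,
\begin{align}\label{eq:mom}
\E_l[Y^2Z^j\one_{Z>0}]=\int_0^\infty z^j(P_0+P_1)\phi+
\begin{cases}\Os(n^{-1/2})&l=2,\\ \Os(n^{-1})&l\ge3.\end{cases}
\end{align}

\emph{An invariant family of relations.} For a number $h$, consider
\begin{align}\label{eq:R}
s_3=2h,\qquad \alpha(y)=2h\rho(y),\qquad \eta(y)=h\big(\norm{y}^2+\rho(y)^2\big).
\end{align}
These relations imply $\Gamma(y)=\frac23h\norm{y}^2$. If they hold for $y=v_l$, they hold on the span of $u_l$ and $v_l$. This follows from $\alpha(u)=\eta(u)=s_3$ and $\eta(tu+y)=t^2s_3+2t\alpha(y)+\eta(y)$.

Put $\theta=\gamma h$, $\mu_2=\frac12+\frac23\phi_0\theta$ and $\mu_3=2\phi_0+\theta$. The integral $\int_0^\infty zH_k\phi$ equals $\phi_0,\frac12,\phi_0,0,0$ for $k=0,1,2,3,5$. Hence, under \eqref{eq:R},
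\[
\int_0^\infty(P_0+P_1)\phi=\mu_2\norm{y}^2,\qquad
\int_0^\infty z(P_0+P_1)\phi=\frac{\mu_3}{2}\big(\norm{y}^2+\rho(y)^2\big).
\]
Polarize these identities on the span of $u_l$ and $v_l$. The main terms that \eqref{eq:mom} gives for $\mm=(m_2,r_1,q_0,m_3,r_2,q_1)$ are then
\[
\mm(\theta)=\Big(\mu_2,\ \mu_2\rho,\ \mu_2V,\ \mu_3,\ \mu_3\rho,\ \frac{\mu_3}2(V+\rho^2)\Big),\qquad V=\norm{v_l}^2,\quad\rho=\rho(v_l).
\]
Now substitute $\mm(\theta)$ for $\hat\mm$ in \eqref{eq:next}. The five statistics become
\[
V'=2\mu_2V,\quad\rho'=\sqrt{2\mu_2}\,\rho,\quad s_3'=2h',\quad\alpha'=2h'\rho',\quad\eta'=h'(V'+\rho'^2).
\]
So they satisfy \eqref{eq:R} exactly, with the new parameter
\begin{align}\label{eq:h}
h'=\frac{\mu_3}{2\sqrt{n_{l+1}}\,\mu_2^{3/2}}
=h_{l+1}\Big(1+\Big(\frac1{2\phi_0}-2\phi_0\Big)\theta+O(\theta^2)\Big),\qquad h_l:=\frac{2}{\sqrt{\pi n_l}} .
\end{align}

\emph{The network approaches this family.} At layers $2$ and $3$, \eqref{eq:mom} gives $\hat\mm=\mm(0)+\Os(n^{-1/2})$, because the coefficients of $P_1$ are $\Os(n^{-1/2})$. In \eqref{eq:next}, each of $s_3,\alpha,\eta$ carries a factor $d^{-1/2}$. Hence at layers $l=3,4$, the relations \eqref{eq:R} hold for $y=v_l$ with $h=h_l$, up to $\Os(n^{-1})$. Using \eqref{eq:mom} again,
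\begin{align}\label{eq:m}
\mm=\mm(\gamma h_l)+\Os(n^{-1})\qquad(l=3,4).
\end{align}

Take $l=3$. Let $\mm^*=\mm(\gamma h_3)$, let $h'$ be given by \eqref{eq:h} with $\theta=\gamma h_3$, and let $y\in\{v_4,w_4\}$. By \eqref{eq:next},
\[
\Gamma(y)-\tfrac23h'\norm{y}^2=n_4^{-1/2}\,\Psi(\hat\mm),
\]
where $\Psi$ is a polynomial in $\hat\mm$ and $\hat m_2^{-1/2}$ with bounded deterministic coefficients. The exact invariance above gives $\Psi(\mm^*)=0$. Since $\hat\mm-\mm^*=\Os(n^{-1/2})$, Taylor's formula yields
\[
\Psi(\hat\mm)=\nabla\Psi(\mm^*)\cdot(\hat\mm-\mm^*)+\Os(n^{-1}).
\]
The gradient is $\cF_3$-measurable and $\Os(1)$. By \eqref{eq:m}, $\E_3[\hat\mm-\mm^*]=\Os(n^{-1})$. Moreover, \eqref{eq:h} gives
\[
1+\tfrac43\gamma\phi_0h'=1+\tfrac43\phi_0\gamma h_4+\Big(\frac23-\frac{4}{3\pi}\Big)\gamma^2h_3h_4+O(n^{-3/2})=\lambda_4+O(n^{-3/2}).
\]
Inserting these facts in \eqref{eq:gain} at layer $4$, we obtain
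\begin{align}\label{eq:zeta}
2\E_4[Y^2\one_{Z>0}]=\lambda_4\norm{y}^2+\zeta,\qquad\zeta=\Os(n^{-1}),\qquad\E_3\zeta=\Os(n^{-3/2}).
\end{align}
The choice $y=v_4$ proves \eqref{eq:v}.

\emph{The orthogonal part.} Form the moments at layer $4$ with $w_4$ in place of $v_4$. By \eqref{eq:next},
\[
\norm{w_5}^2=2\hat q_0-2\hat r_1^2/\hat m_2 .
\]
The new $r_1$ equals the old $r_1-\rho m_2$, which is $\Os(n^{-1})$ by \eqref{eq:m}. So $\hat r_1=\Os(n^{-1/2})$, and $2\hat r_1^2/\hat m_2=4\hat r_1^2+\Os(n^{-3/2})$. By \eqref{eq:mom} with $j=2$,
\[
\E_4\hat r_1^2=r_1^2+\frac{q_2-r_1^2}{n_5}=\frac{\norm{w_4}^2}{2n_5}+\Os(n^{-3/2}).
\]
Together with \eqref{eq:zeta} for $y=w_4$, this proves \eqref{eq:w}.

\emph{Powers of the norm.} Take $v_0=f_0$, and put $\Delta=\hat m_2/m_2-1$ at layer $4$. By \eqref{eq:mom} with $y=u_4$, we have $m_4/m_2^2=6+\Os(n^{-1/2})$. So $\E_4\Delta=0$, $\E_4\Delta^2=5/n_5+\Os(n^{-3/2})$ and $\Delta=\Os(n^{-1/2})$. Expanding $(1+\Delta)^{s/2}$ to second order gives
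\[
\E_4\norm{f_5}^s=\norm{f_4}^s(2m_2)^{s/2}\Big(1+\frac{5s(s-2)}{8n_5}\Big)+\Os(n^{-3/2}).
\]
By \eqref{eq:zeta}, $2m_2=\lambda_4+\zeta/\norm{f_4}^2$. Also, $\norm{f_4}=\norm{f_3}+\Os(n^{-1/2})$ by part 1. Hence, outside a rare event,
\[
\norm{f_4}^s(2m_2)^{s/2}=\lambda_4^{s/2}\norm{f_4}^s+\tfrac s2\lambda_4^{s/2-1}\norm{f_3}^{s-2}\one_{\Omega_3}\,\zeta+\Os(n^{-3/2}).
\]
The middle term has mean $O(n^{-3/2})$ by \eqref{eq:zeta}. This proves \eqref{eq:f}.
\end{enumerate}
\end{proof}

In a deep network, we apply Lemma \ref{lem:step} conditionally on an earlier layer $i$, after rescaling $f_i$ and $v_i$ to unit length. If one of these vectors is zero, so are its successors, and there is nothing to estimate. The resulting errors are relative to layer $i$. The next lemma converts them into relative errors at the current layer.

\begin{lemma}\label{lem:iter}
Let $Q_j,\ldots,Q_k\ge0$ satisfy $Q_{j+1}\ge cQ_j>0$. Let $t_l=1+O(n^{-1/2})$ and $\epsilon_l=\sum_{i=l-3}^{l+1}n_i^{-3/2}$. Suppose that
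\begin{align*}
|Q_{l+1}-Q_l|&\le Cn^{-1/2}Q_{l-1}&&(j+1\le l<k),\\
|Q_{l+1}-t_lQ_l|&\le C\epsilon_lQ_{l-4}&&(j+4\le l<k).
\end{align*}
Then, for large $n$, we have $Q_{l+1}/Q_l=1+O(n^{-1/2})$ for $j<l<k$, and
\[
Q_k=Q_{j+1}\,e^{O(\cE_{j,k+1})}\prod_{j+4\le l<k}t_l .
\]
\end{lemma}
\begin{proof}
We may assume $c\le1/2$. If $Q_l\ge cQ_{l-1}$, the first hypothesis gives $|Q_{l+1}/Q_l-1|\le Cn^{-1/2}/c\le1/2$. The first claim follows by induction. Thus $Q_{l-4}=O(Q_l)$, and the second hypothesis gives $Q_{l+1}/Q_l=t_le^{O(\epsilon_l)}$. Multiplying the ratios finishes the proof.
\end{proof}

The three theorems below give the three parts of Theorem \ref{thm:main}. In their proofs, adding or removing a bounded number of factors $\lambda_l$ or $e^{1/n_l}$ costs only $e^{O(n^{-1/2})}$.

\begin{theorem}[Forward Pass]\label{thm:forward}
Let $2\le k\le L$, with $k<L$ in items 2 and 3.
\begin{enumerate}
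\item Layer norm: for $s\in[1,2]$,
\[
\E\norm{f_{k-1}}^s=\big(\omega(x)\Lambda_{1,k}\big)^{s/2}\exp\big(\tfrac58s(s-2)T_k+O(\cE_{0,k})\big).
\]
\item First and second moments:
\[
\E f_{k,p}=(1+O(n^{-1/2}))\,S_k\,\E\norm{f_{k-1}},\qquad
\E f_{k,p}^2=(1+O(n^{-1/2}))\,\pi S_k^2\,\E\norm{f_{k-1}}^2 .
\]
\item Variance: $\var(f_{k,p})=\big(\pi-e^{-5T_k/4}+O(n^{-1/2})\big)S_k^2\,\E\norm{f_{k-1}}^2$.
\item Limit law: if $n\to\infty$ and $T_k\to T\in(0,\infty)$, then $\log\big(\norm{f_{k-1}}^2/\E\norm{f_{k-1}}^2\big)$ converges in law to $\mathcal N(-5T/2,\,5T)$.
\end{enumerate}
\end{theorem}
The last item shows that, in this regime, the factor $\Lambda_{1,k}$ is present in a typical network and is not caused by rare ones. For symmetric laws without atoms, this limit is contained in \cite{HN}.
\medskip
\begin{proof}
\begin{enumerate}
\item Put $Q_l=\E\norm{f_l}^s$. Since $\norm{f_1}^2=\omega(x)+\Os(n_1^{-1/2})$ and $\omega(x)\ge c$, we have $Q_1=\omega(x)^{s/2}(1+O(n^{-1/2}))\ge cQ_0$. Apply part 1 of Lemma \ref{lem:step} starting from layer $l-1$, and \eqref{eq:f} starting from layer $l-4$. This verifies the hypotheses of Lemma \ref{lem:iter} with $j=0$ and $t_l=\lambda_l^{s/2}e^{5s(s-2)/(8n_{l+1})}$.

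\item For $s=1,2$, we have $\E f_{k,p}^s=(2/n_k)^{s/2}\,\E[\norm{f_{k-1}}^sm_s]$, with $m_s$ taken at layer $k-1$. Start a short network at layer $k-2$. Lemma \ref{lem:step} gives $m_2=\frac12+\Os(n^{-1/2})$, and Rio's inequality gives $m_1=\phi_0+\Os(n^{-1/2})$. Replacing $m_s$ by these constants changes the expectation by $O(n^{-1/2}Q_{k-2})=O(n^{-1/2}Q_{k-1})$. Now use $S_k^2=1/(\pi n_k)$.

\item We have $\cE_{0,k}\le n^{-1/2}(1+T_k)$. So item 1 gives, uniformly in $T_k$,
\[
\frac{(\E\norm{f_{k-1}})^2}{\E\norm{f_{k-1}}^2}=\exp\Big(-\tfrac54T_k+O\big(n^{-1/2}(1+T_k)\big)\Big)=e^{-5T_k/4}+O(n^{-1/2}).
\]
Combine this with item 2.

\item Call the logarithm $X$, allowing the value $-\infty$. By item 1, $\E e^{tX}\to e^{5Tt(t-1)/2}$ for $t\in[\frac12,1]$. After tilting by $e^{3X/4}$, the moment generating functions converge near $0$, so the tilted laws converge weakly. Undo the tilt on compactly supported test functions. This gives vague convergence to the stated normal law. Since that law has total mass one, the convergence is weak.
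\end{enumerate}
\end{proof}

\begin{theorem}[Backward Pass]\label{thm:backward}
Let $k\in[L-1]$ and $p\in[n_k]$.
\begin{enumerate}
\item First moment: $\delta_{k,p}$ is centered.
\item Variance: $\var(\delta_{k,p})=\PP(g_{k,p}>0)\,\Lambda_{k,L}\,e^{O(\cE_{k,L})}$.
\item Activation probability: $\PP(g_{k,p}>0)$ is positive, and equals $\frac12+O(n^{-1/2}+ke^{-cn})$ for $k\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Start \eqref{eq:tangent} at layer $k$ with $v_k=\sigma'(g_{k,p})e_p$, and put $Q_l=\E\norm{v_l}^2$. Then $Q_k=\PP(g_{k,p}>0)$ and $\delta_{k,p}=\inner{v_{L-1},W_L}$.
\begin{enumerate}
\item The vector $W_L$ is centered and independent of $v_{L-1}$.

\item We have $\var(\delta_{k,p})=Q_{L-1}$, so we may assume $k<L-1$. Start a short network at layer $k-1$, on the event $f_{k-1}\ne0$. The $p$-th coordinate of $u_k$ is $\sigma(Z_p)/\sqrt{n_k\hat m_2}=\Os(n_k^{-1/2})$, so $v_k$ is admissible. Part 1 of Lemma \ref{lem:step} and \eqref{eq:lower} give
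\[
|Q_{k+1}-Q_k|\le Cn^{-1/2}\,\PP(f_{k-1}\ne0)\le Cn^{-1/2}Q_k .
\]
Now apply Lemma \ref{lem:iter} with $j=k$ and $t_l=\lambda_l$. Its hypotheses follow from part 1 of Lemma \ref{lem:step} and from \eqref{eq:v}.

\item Positivity follows from \eqref{eq:lower}. The same bound shows that a nonzero layer is followed by a zero layer with probability at most $e^{-cn}$. Given $f_{k-2}\ne0$, we have $s_3\le Cn^{-1/2}$ and $f_{k-1}\neq0$ at layer $k-1$, outside a rare event. The Berry--Esseen inequality finishes the proof.
\end{enumerate}
\end{proof}

For equal widths, the errors above are small only up to depth $o(n^{3/2})$. To reach every depth, we show that the growth of the signal forgets the input. This is where \eqref{eq:w} is used.

\begin{theorem}[Critical Scale]\label{thm:critical}
Let all hidden widths equal $n$, and put $\lambda=1+a\gamma/\sqrt n+b\gamma^2/n$. There is $\lambda_*=\lambda+O(n^{-3/2})$, depending only on $n$ and the law of $\xi$, such that for all $L$ and all $k\in[L-1]$:
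\begin{enumerate}
\item $\E\norm{f_k}^2=\omega(x)\lambda_*^k\,(1+O(n^{-1/2}))$.
\item $\var(\delta_{k,p})=\PP(g_{k,p}>0)\,\lambda_*^{L-k}\,(1+O(n^{-1/2}\log n))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $F_k$ be the map computed by $k$ fresh hidden layers of width $n$, on an input of any dimension. Let $X=\sqrt{2/n}\,\sigma(\mathbf g)$, where $\mathbf g\sim\mathcal N(0,I_n)$ is independent of these layers. Define nonnegative numbers by
\[
R_k(y)^2=\E\norm{F_k(y)}^2,\qquad B_k^2=\E\norm{F_k(X)}^2,\qquad G_k^2=\sup\E\norm{v_k}^2 .
\]
The supremum runs over all input dimensions and all unit $f_0,v_0$. The function $R_k$ is positively homogeneous, $R_1(y)^2=\omega(y)\norm{y}^2$, and $G_{k+1}^2\le2G_k^2$. We first record three estimates.

\emph{A block of layers.} Let $Q_l$ be $\E\norm{v_l}^2$ or $\E\norm{w_l}^2$, for unit $f_0,v_0$. By \eqref{eq:v} and \eqref{eq:w},
\[
Q_{l+1}\le tQ_l+Cn^{-3/2}Q_{l-4}\qquad(l\ge4),
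\]
with $t=\lambda$ and $t=\lambda-2/n$ respectively. In the second case, the short network is started with the tangent vector $w_{l-4}$. Induction gives $Q_l\le C(t+C'n^{-3/2})^l$. Put $J=\lceil n\log n\rceil$. Using also item 1 of Theorem \ref{thm:forward} and $\E\norm{X}^2=1$, we get
\begin{align}\label{eq:block}
G_k\le C\lambda^{k/2},\quad B_k\ge c\lambda^{k/2}\quad(k\le J+1),\qquad \E\norm{w_J}^2\le C\lambda^J/n .
\end{align}

\emph{Splitting the tangent vector.} Write $v_i=\rho_iu_i+w_i$ at layer $i$. The next $j$ layers send the first term to $\rho_iF_j(u_i)$. The triangle inequality in $L^2$ gives
\begin{align}\label{eq:split}
\Big|\big(\E\norm{v_{i+j}}^2\big)^{1/2}-\big(\E[\rho_i^2R_j(u_i)^2]\big)^{1/2}\Big|\le G_j\big(\E\norm{w_i}^2\big)^{1/2}.
\end{align}

\emph{Comparison with a Gaussian layer.} Along the segment from $y$ to $y'$, the map $F_k$ is continuous and piecewise linear. Except at finitely many points, its derivative is the vector $v_k$ generated by $v_0=y'-y$. This remains true for laws with atoms, since a pre-activation that vanishes on an interval has zero derivative there. Minkowski's inequality gives
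\[
|R_k(y)-R_k(y')|\le G_k\norm{y-y'} .
\]
Let the input $u$ be a unit vector. Given $\cF_1$, couple each coordinate of $g_2$ with the corresponding coordinate of $\mathbf g$ by the quantile coupling, with $\mathbf g$ independent of $\cF_1$. By Rio's inequality, with $s_4$ taken at layer $1$,
\[
\E\big\|f_2-\norm{f_1}X\big\|^2\le C\,\E\big[\norm{f_1}^2s_4\big]\le C/n .
\]
We have $R_{k+2}(u)^2=\E R_k(f_2)^2$ and $\E R_k(\norm{f_1}X)^2=\omega(u)B_k^2$. Therefore
\begin{align}\label{eq:forget}
\big|R_{k+2}(u)-\sqrt{\omega(u)}\,B_k\big|\le Cn^{-1/2}G_k .
\end{align}

\begin{enumerate}
\item We claim that $G_k\le KB_k$ for all $k$, with a constant $K$. For $k\le J+1$, this follows from \eqref{eq:block} if $K$ is large. Let $k=J+j+2$ with $j\ge0$, and assume $G_j\le KB_j$. Once $Kn^{-1/2}$ is small, \eqref{eq:forget} gives
\[
cB_j\le R_{j+2}(u)\le CB_j\qquad\text{for all unit }u,
\]
with $c,C$ independent of $K$. Conditioning on layer $J$ gives $B_k\ge cB_JB_j\ge c\lambda^{J/2}B_j$. By \eqref{eq:split}, \eqref{eq:block} and $G_{j+2}\le2G_j$,
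\[
G_k\le C\lambda^{J/2}\big(B_j+n^{-1/2}KB_j\big)\le C_1(1+Kn^{-1/2})B_k ,
\]
where $C_1$ does not depend on $K$. Choose $K\ge2C_1$, and then $N\geq K^2$ large enough. This closes the induction.

Now \eqref{eq:forget} becomes
\begin{align}\label{eq:harnack}
R_{k+2}(u)^2=\omega(u)B_k^2\,(1+O(n^{-1/2}))\qquad\text{for all }k\ge0\text{ and all unit }u .
\end{align}
Apply this to the direction of $F_i(X)$. Since $\E[\norm{F_i(X)}^2\omega(F_i(X))]=B_{i+1}^2$, we obtain
\[
B_{i+j+2}^2=B_{i+1}^2B_j^2\,(1+O(n^{-1/2}))\qquad(i,j\ge0).
\]
So $\ell_i=\log B_{i-1}^2$ satisfies $|\ell_{i+j}-\ell_i-\ell_j|\le Cn^{-1/2}$ for $i,j\ge2$. Apply Fekete's lemma to the two subadditive sequences $\pm\ell_i+Cn^{-1/2}$. It shows that $\log\lambda_*:=\lim\ell_i/i$ exists and that
\[
|\ell_i-i\log\lambda_*|\le Cn^{-1/2}\qquad(i\ge2).
\]
Comparing \eqref{eq:harnack} with Theorem \ref{thm:forward} as $k\to\infty$ gives $\lambda_*=\lambda+O(n^{-3/2})$. We conclude that
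\begin{align}\label{eq:final}
R_k(u)^2=\omega(u)\lambda_*^k\,(1+O(n^{-1/2})),\qquad G_k\le C\lambda_*^{k/2}\qquad(k\ge1).
\end{align}
The cases $k=1,2$ come directly from Theorem \ref{thm:forward}.

\item Take $v_l$ and $Q_l$ as in the proof of Theorem \ref{thm:backward}. That theorem and $\lambda_*=\lambda+O(n^{-3/2})$ give
\begin{align}\label{eq:shortback}
Q_{k+j}=Q_k\lambda_*^j\,(1+O(n^{-1/2}\log n))\qquad(0\le j\le J+1).
\end{align}
This settles the case $L-1\le k+J+1$. Otherwise, let $i=k+J$ and $U=(\E[\rho_i^2\omega(u_i)])^{1/2}$. Conditioning on $\cF_k$ in \eqref{eq:block} gives $\E\norm{w_i}^2\le C\lambda_*^JQ_k/n$. By \eqref{eq:split} and \eqref{eq:final}, for $1\le j\le L-1-i$,
\[
\lambda_*^{-j/2}\sqrt{Q_{i+j}}=U\,(1+O(n^{-1/2}))+O\big(n^{-1/2}\lambda_*^{J/2}\sqrt{Q_k}\big).
\]
The case $j=1$, compared with \eqref{eq:shortback}, shows that $U=\lambda_*^{J/2}\sqrt{Q_k}\,(1+O(n^{-1/2}\log n))$. The case $j=L-1-i$ then gives the claim.
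\end{enumerate}
\end{proof}

Part 1 of Theorem \ref{thm:main} is items 1 and 3 of Theorem \ref{thm:forward}, and part 2 is Theorem \ref{thm:backward}. The formulas in part 3 follow from Theorem \ref{thm:critical} and item 3 of Theorem \ref{thm:forward}. For a common scale $\beta$, these formulas make the two variances comparable to $(n\beta^2\lambda_*/2)^k$ and $(n\beta^2\lambda_*/2)^{L}$, which proves the last assertion of part 3.

\end{document}
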